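# Statistical Limits of the Structured Hinge for Rank-based Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval systems are commonly trained by minimizing a structured hinge upper bound on a rank-based loss, such as the average precision (AP) loss or the normalized discounted cumulative gain (NDCG) loss. Mohapatra et al. showed that for the QS-suitable losses, which include these two, the bound can be evaluated without sorting the negative samples. This leaves open how good the learned ranking is when the labels are noisy. We answer the question for large training sets and unrestricted models. No QS-suitable loss gives a consistent hinge. The AP hinge always attains a constant fraction of the optimal AP, but it can lose half. The NDCG hinge always attains a fraction $\ln 2$, so in the worst case it maximizes AP better than the AP hinge does. At recall $r$, the worst-case factor by which the false positives exceed the optimum is exactly $1+r$ for the NDCG hinge and $\Theta(r^{-1/3})$ for the AP hinge. Furthermore, we identify rank-based losses whose structured hinge is consistent for the entire precision-recall curve, and give an $O(n\log n)$ inference algorithm for one of them. Finally, we prove that no smooth loss is both consistent and amenable to exact inference that is faster than sorting.

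## 1. Introduction

A retrieval system is judged by a measure of its whole ranking, and it is natural to train it with that measure. The structured SVM does so by minimizing a convex upper bound on the loss. This approach was developed for the area under the ROC curve (AUC) [1], for AP [2] and for NDCG [3]. Its bottleneck is loss-augmented inference. For $P$ positive and $N\ge P$ negative samples, Mohapatra et al. [4] solve this problem in $O(N\log P)$ time whenever the loss is *QS-suitable*.

The usual justification is that a small upper bound forces a small loss. On noisy data the bound cannot be made small, and this argument says little. For AUC, the structured hinge is the pairwise hinge, which Uematsu and Lee [5] and Gao and Zhou [6] proved inconsistent: it can tie samples that should be ranked apart. Proper losses such as the logistic loss are consistent [7], but they ignore the target measure. Other negative results concern many independent outputs of fixed size. In that setting convex score-based surrogates are not calibrated for AP [8], and max-margin losses are consistent only under severe restrictions [9]. Struminsky et al. [10] quantify such inconsistency for a quadratic surrogate. These results do not cover the framework of [1, 4], where the entire training set is one growing ranking. To our knowledge, neither the consistency nor the approximation ratio of the AP and NDCG hinges was known there.

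We make three contributions. First, we prove that the hinge of every QS-suitable loss is inconsistent. The cause is the same monotonicity condition that makes inference fast. Second, we determine how large the error can be for AP and NDCG (Table 1). The comparison goes against the principle of training with the measure used for testing. Third, we show that reversing the monotonicity yields consistent structured hinges with a distribution-free regret bound. Their exact inference costs as much as sorting, and we prove that this is unavoidable.

| Hinge built from | Worst-case false positives at recall $r$, relative to the optimum | Worst-case fraction of the optimal AP | Exact inference |
|---|---|---|---|
| AP loss | $\Theta(r^{-1/3})$ | between $1/8$ and $1/2$ | $O(N\log P)$ [4] |
| NDCG loss | exactly $1+r$ | at least $\ln 2$ | $O(N\log P)$ [4] |
| Tilted AUC loss (Section 3.1) | $1$ | $1$ | $\Theta(N\log N)$ |

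*Table 1. What the structured hinge learns from unlimited data.*

## 2. Background

We first recall the framework of [2, 4]. We then write its loss functions in a form that has a large-sample limit.

### 2.1 The Ranking Framework

**Input.** Positive and negative samples are drawn independently from probability measures $\mu_+$ and $\mu_-$ on a space $\mathcal X$. We write $n=P+N$ and let $n\to\infty$ with $P/N\to\lambda\in(0,\infty)$. The distribution is *finite* if $\mathcal X$ is finite and every point has positive mass under both measures. A *scorer* is a bounded measurable function $f:\mathcal X\to\mathbb R$.

**Parameter Estimation.** A ranking $\mathbf R$ *inverts* a positive $x$ and a negative $y$ if it places $y$ first. Let $\Delta_n$ be the loss. With the discriminant function of [4], and a factor 2 absorbed into $f$, training minimizes

$$J_n(f)=\max_{\mathbf R}\Big[\Delta_n(\mathbf R)+\frac1{PN}\sum_{(x,y)\text{ inverted}}\big(f(y)-f(x)\big)\Big].\tag{1}$$

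Finding the maximizing ranking is *loss-augmented inference*. Multiplying $\Delta_n$ by a positive constant only rescales the minimizers.

**Prediction.** A *test* is a function $\varphi:\mathcal X\to[0,1]$. Its recall is $\int\varphi\,d\mu_+$ and its false positive rate is $\int\varphi\,d\mu_-$. A *threshold test* for $f$ equals 1 on $\{f>t\}$ and 0 on $\{f<t\}$, for some $t$. It breaks ties at random if it is constant on $\{f=t\}$. Let $V_f(r)$ be the false positive rate of such a test at recall $r$, taking the supremum if there are several.

Let $V^*(r)$ be the least false positive rate of any test with recall $r$. By the Neyman–Pearson lemma, it is attained by thresholding the likelihood ratio, and $V^*$ is convex. The average precision of $f$ is

$$\mathrm{AP}(f)=\int_0^1\frac{\lambda r}{\lambda r+V_f(r)}\,dr .$$

The optimum $\mathrm{AP}^*$ is the same integral with $V^*$ in place of $V_f$.

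### 2.2 Loss Functions

**Notation.** Let $n_i$ be the number of negatives that precede the $i$-th positive. We encode a ranking by the function $\beta(u)=n_{\lceil Pu\rceil}/N$. More generally, a *staircase* is a non-decreasing function $\beta:[0,1]\to[0,1]$, identified up to null sets. The staircases form a compact subset of $L^1$. We call $u$ a row and $v$ a column of the unit square, so the inverted pairs fill the region $v<\beta(u)$. Put

$$\alpha(v)=|\{u:\beta(u)>v\}|,\qquad B(u)=\int_0^u\beta,\qquad A(v)=\int_0^v\alpha=\int_0^1\min(\beta(u),v)\,du .$$

A *kernel* is an integrable function $m\ge0$ on the open unit square. It gives the cost of each inversion and defines the loss

$$\Delta(\beta)=\int_0^1\!\!\int_0^{\beta(u)}m(u,v)\,dv\,du .$$

The AUC loss has $m=1$.

**AP Loss.** This loss is $\frac1P\sum_i n_i/(i+n_i)$. It converges to $\int\beta/(\lambda u+\beta)\,du$, whose kernel is

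$$m_{\rm AP}(u,v)=\frac{\lambda u}{(\lambda u+v)^2}.$$

**NDCG Loss.** This loss is $1-\sum_iD(i+n_i)/\sum_{i\le P}D(i)$, where $D(k)=1/\log_2(1+k)$. It tends to zero for every ranking (see [11]), so we multiply it by $\ln n$. It then converges to $\int\ln(1+\beta/(\lambda u))\,du$, whose kernel is

$$m_{\rm NDCG}(u,v)=\frac1{\lambda u+v}.$$

**Large-Sample Objective.** Let $a$ and $b$ be the non-increasing quantile functions of $f$ under $\mu_+$ and $\mu_-$. Define $J(f)=\max_\beta H_f(\beta)$, where

$$H_f(\beta)=\iint_{v<\beta(u)}w(u,v)\,dv\,du,\qquad w(u,v)=m(u,v)-a(u)+b(v).\tag{2}$$

A staircase attaining the maximum is a *maximizer for $f$*. Put $G_\beta(S)=A(\mu_-(S))-B(\mu_+(S))$. Since $A(1)=B(1)$, integration over level sets gives

$$H_f(\beta)=\Delta(\beta)+\int_{\mathbb R}G_\beta(\{f>t\})\,dt.\tag{3}$$

**Proposition 1.** *Let $\Delta_n$ be the AP loss, the rescaled NDCG loss, or the loss defined by a kernel. Let $\hat\mu_\pm$ be the empirical measures. There is a sequence $\epsilon_n\to0$ such that every scorer satisfies*

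$$|J_n(f)-J(f)|\le\epsilon_n(1+\|f\|_\infty)+\sum_{\pm}\int_{\mathbb R}|\hat\mu_\pm(f>t)-\mu_\pm(f>t)|\,dt .$$

All proofs are in the Appendix. The *excess hinge risk* is $\delta(f)=J(f)-\inf_gJ(g)$, with the infimum over all scorers. On a finite distribution, the minimizers of $J_n$ have $\delta\to0$ almost surely. A kernel is *consistent* if, for every distribution, $\delta(f_k)\to0$ implies $V_{f_k}(r)\to V^*(r)$ for all $r\in(0,1)$.

## 3. What the Structured Hinge Learns

At a minimum of $J$, each point of $\mathcal X$ takes part in as many inversions through its positive samples as through its negative samples. If inference treats tied points alike, this balance forces them to have equal likelihood ratios. If it treats them differently, a harmful tie can be stable. We now make this argument quantitative.

### 3.1 Three Classes of Loss Functions

Let $0<c\le1$. We call a kernel

- **QS-suitable** if it is non-increasing in $v$;
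- **$c$-decaying** if $m\ge c$, $m$ is non-increasing in $u$, and $m+cv$ is non-increasing in $v$;
- **$c$-cohesive** if $m\ge c$, $m+cu$ is non-increasing in $u$, and $m-cv$ is non-decreasing in $v$.

The first condition is the monotonicity condition (C2) of [4], written for kernels. The AP and NDCG kernels satisfy it. The NDCG kernel is also $c$-decaying with $c=(1+\lambda)^{-2}$. The kernel $m=2-u+v$ is $1$-cohesive, and we call its loss the *tilted AUC loss*.

### 3.2 Key Observations

Let $\mathcal X$ be a finite set. An ordering $\sigma$ of $\mathcal X$ assigns consecutive intervals of rows to the points, with lengths $\mu_+(x)$. It likewise assigns intervals of columns, with lengths $\mu_-(x)$. A function $\varphi$ on $\mathcal X$ thus becomes a step function $\varphi^+$ of the row and a step function $\varphi^-$ of the column. Write $B[\varphi]=\int\varphi^+\beta$ and $A[\varphi]=\int\varphi^-\alpha$.

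**Observation 1 (balance).** *Let $\mathcal X$ be a finite set, $\eta\ge0$ and $\delta(f)\le\eta^2$. There are a scorer $g$ with $\|g-f\|_\infty\le\eta$ and a random pair $(\beta,\sigma)$ with the following properties. The staircase $\beta$ is a maximizer for $g$, the ordering $\sigma$ sorts $g$ in non-increasing order, and every test satisfies*

$$\big|\mathbb E\,A[\varphi]-\mathbb E\,B[\varphi]\big|\le\eta/2 .$$

For $\eta=0$, this is analogous to the equal-marginals dual of the max-margin risk in [9].

The next observation describes how inference treats points that are nearly tied. Given $g$, $t$ and $\eta\ge0$, the *window* $\{|g-t|\le\eta\}$ occupies some rows $(u_1,u_2)$ and columns $(v_1,v_2)$. Here $u_1$ and $v_1$ are the masses of $\{g>t+\eta\}$. Let $\omega^+=\int_{u_1}^{u_2}|\beta-\bar\beta|$ and $\omega^-=\int_{v_1}^{v_2}|\alpha-\bar\alpha|$, where the bars denote means over these intervals.

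**Observation 2 (windows).** *Let $\beta$ be a maximizer for $g$.*

*(a) If $m>2\eta$, then $\beta\ge v_2$ on $(u_1,1)$, and hence $\alpha\ge1-u_1$ on $(0,v_2)$.*

*(b) If $m$ is $c$-decaying, then $\omega^+\le2\eta/c$.*

*(c) If $m$ is $c$-cohesive, then $\omega^+\le2\eta/c$ and $\omega^-\le2\eta/c$.*

*(d) If $m=m_{\rm AP}$ and $\eta=0$, then $\beta(u)/\sqrt u$ is non-increasing on $(u_1,u_2)$.*

Thus a cohesive loss keeps tied positives together and also keeps tied negatives together. The NDCG loss guarantees this only for the positives. The AP loss guarantees neither, but it limits how far the positives spread.

The last observation turns such a spread into a bad distribution.

**Observation 3 (splitting).** *Let $0<v_1<u_1<1$ and $\gamma\ge0$. Let $\beta$ be a maximizer for $\gamma\mathbf 1_S$, where $S$ has masses $(u_1,v_1)$. Suppose that $\beta=1$ on $(u_1,1)$ and $A(v_1)=B(u_1)$.*

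*Let $V$ be a strictly increasing, convex, piecewise linear function from $(0,0)$ to $(1,1)$ with a breakpoint at $(u_1,v_1)$. Suppose that $A(V(u))>B(u)$ at every other interior breakpoint. Then there is a finite distribution with $V^*=V$ on which every minimizer of $J$ satisfies $V_f\ge\bar V$. Here $\bar V$ is the linear interpolant of $(0,0)$, $(u_1,v_1)$ and $(1,1)$.*

### 3.3 QS-Suitable Loss Functions

Our first theorem applies to the whole class.

**Theorem 2.** *No QS-suitable kernel is consistent. More precisely, for every such kernel and every $\rho<4/3$, there are a finite distribution and a recall $r$ such that every minimizer of $J$ has $V_f(r)\ge\rho V^*(r)$.*

For NDCG we determine the worst case exactly, at every recall.

**Theorem 3.** *Let $m$ be $c$-decaying, for instance the NDCG kernel, and let $0<r<1$.*

*(a) For every distribution, every scorer and every way of breaking ties,*

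$$V_f(r)\le(1+r)V^*(r)+\frac{4\sqrt{\delta(f)}}{c(1-r)} .$$

*Consequently, $\delta(f_k)\to0$ implies $\liminf\mathrm{AP}(f_k)\ge(\ln2)\,\mathrm{AP}^*$.*

*(b) For every $\rho<1+r$, there is a finite distribution on which every minimizer of $J$ has $V_f(r)\ge\rho V^*(r)$.*

For example, take three points whose masses $(\mu_+,\mu_-)$ are $(0.5,\,0.05)$, $(0.045,\,0.05)$ and $(0.455,\,0.9)$. Their likelihood ratios are $10$, $0.9$ and about $0.51$. Every minimizer of the NDCG hinge ties the last two points. At recall $0.545$, its false positive rate is at least $0.1355$, while the optimum is $0.1$.

The factor $1+r$ tends to 1 at the top of the ranking. The AP hinge behaves in the opposite way.

**Theorem 4.** *Let $m=m_{\rm AP}$.*

*(a) For every $\lambda$ and every finite distribution, every minimizer of $J$ satisfies*

$$V_f(r)\le(2+r^{-1/3})\,V^*(r)\quad(0<r<1),\qquad \mathrm{AP}(f)\ge\tfrac18\mathrm{AP}^* .$$

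*(b) For every $r\in(0,1)$, there are $\lambda$ and a finite distribution on which every minimizer has $V_f(r)\ge\frac34r^{-1/3}V^*(r)$.*

*(c) For every $\rho>1/2$, there are $\lambda$ and a finite distribution on which every minimizer has $\mathrm{AP}(f)\le\rho\,\mathrm{AP}^*$.*

Part (a) supports the preference for the AP hinge over the binary SVM reported in [2, 4]. The binary SVM converges to the Bayes classifier [12]. That classifier is constant when positives are a minority everywhere, so it attains no fixed fraction of $\mathrm{AP}^*$.

On the other hand, the distributions in part (c) have rare positives, as retrieval problems do. On them, switching to the NDCG hinge multiplies the AP by at least $(\ln2)/\rho$, which approaches $2\ln2>1.38$. These ties are already present in finite samples.

**Proposition 5.** *Consider the NDCG and AP losses on the distributions constructed for Theorems 3(b), 4(b) and 4(c). Almost surely, for all large $n$, the stated conclusions hold for every minimizer of $J_n$.*

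### 3.4 Consistent Loss Functions

The pairwise hinge can be made consistent by smoothing it [6]. The next theorem shows that objective (1) can instead be kept as it is, provided that the loss is changed.

**Theorem 6.**

*(a) Every $c$-cohesive kernel is consistent. For every distribution, every scorer, every way of breaking ties and every $r\in(0,1)$,*

$$V_f(r)\le V^*(r)+\frac{5\sqrt{\delta(f)}}{c(1-r)} .$$

*(b) Conversely, a consistent $C^1$ kernel with $\sup m<2\inf m$ satisfies $\partial_um\le0\le\partial_vm$ everywhere.*

A single cohesive hinge therefore attains the optimal precision at every recall, and with it the optimal AP and AUC. The kernels $1+c(1-u+v)$ show that an arbitrarily small tilt of the AUC loss suffices. Part (b) shows that, near the AUC loss, the direction of the tilt is forced.

### 3.5 Computational Complexity

A cohesive kernel is not QS-suitable, so the algorithm of [4] does not apply to it. For the tilted AUC loss we use Algorithm 1. It is an instance of the classical rule for merging chains of jobs [13], implemented with linear-time isotonic regression [14].

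> **Algorithm 1. Loss-augmented inference for the tilted AUC loss.**
>
> 1. Sort the positive scores $a_1\ge\dots\ge a_P$ and the negative scores $b_1\ge\dots\ge b_N$.
> 2. Set $x_i=2-(i-\frac12)/P-a_i$ and $y_j=(j-\frac12)/N+b_j$.
> 3. Compute the non-decreasing least squares fit $\tilde x$ of $x$ and the non-increasing least squares fit $\tilde y$ of $y$.
> 4. Merge the two lists, placing negative $j$ before positive $i$ exactly when $\tilde x_i+\tilde y_j>0$.

Our lower bound is for linear decision trees, which branch on the signs of affine functions of the scores. This model contains both Algorithm 1 and the algorithm of [4].

**Theorem 7.**

*(a) Algorithm 1 solves loss-augmented inference for the tilted AUC loss in $O(n\log n)$ time.*

*(b) Let $m$ be a $C^1$ kernel that is not QS-suitable. There is $P_0$ such that, for every $P\ge P_0$, every linear decision tree for loss-augmented inference has depth $\Omega(N\log N)$.*

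Part (b) is a converse to the main theorem of [4]. Together with Theorem 2, it gives a trade-off: **if a $C^1$ kernel admits exact inference with $o(N\log N)$ comparisons for every fixed $P$, then it is inconsistent.**

The word "exact" matters here. Divide the negative ranks into $P$ nearly equal blocks, and maximize (1) only over rankings that split no block. Recursive median selection finds the blocks in $O(N\log P)$ time, and Algorithm 1 then runs with $y$ replaced by its block means. The restricted objective still satisfies Proposition 1. So the consistent limit of Theorem 6 is available at the cost per iteration of [4].

## 4. Discussion

We determined how well the structured hinge ranks when data and model capacity are unlimited. Every QS-suitable loss incurs a persistent error, and the AP loss has a worse guarantee for its own measure than the NDCG loss. Cohesive losses remove the error.

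Some questions remain open. The worst-case AP ratio of the AP hinge is located only between $1/8$ and $1/2$. The best uniform false positive factor of a QS-suitable kernel is located only between $4/3$ and $2$. Theorem 6(b) covers only kernels that vary by less than a factor of two. Finally, we report no experiments, and our bounds say little about a restricted model whose excess hinge risk is large. For such models the choice of loss may act differently.

## Appendix

Section A proves Proposition 1, and Section B proves the three observations. Section C establishes the guarantees. Section D constructs the bad distributions, and Section E treats complexity.

We use Chebyshev's integral inequality. The mean of a product of two monotone functions is at least the product of their means if they vary in the same direction. It is at most that product if they vary in opposite directions.

### A. The Large-Sample Limit

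**Proof of Proposition 1.** We first check that $\Delta_n-\Delta\to0$ uniformly over rankings. For AP, the integrand is bounded and converges uniformly on $u\ge\tau$, for each $\tau>0$.

For NDCG, we may use natural logarithms in $D$. The denominator is then $(1+o(1))P/\ln n$. Indices $i\le n/\ln^3n$ contribute $O(1/\ln n)$ to the rescaled loss. Uniformly over the other indices,

$$D(i)-D(i+n_i)=\frac{1+o(1)}{\ln^2n}\,\ln\Big(1+\frac{n_i}{1+i}\Big).$$

The last logarithm converges uniformly on $u\ge\tau$. For large $n$ it is dominated by the integrable function $\ln(1+2/(\lambda u))$. This proves the claim.

By the rearrangement inequality, the maximum in (1) is attained with both classes sorted by score. Hence $J_n$ is the maximum of (3) over the staircases of rankings, with $\Delta_n$ and $\hat\mu_\pm$ in place of $\Delta$ and $\mu_\pm$. Since $A$ and $B$ are 1-Lipschitz, changing the measures costs at most the two integrals in the statement.

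Finally, every staircase is within $O(1/P+1/N)$ in $L^1$ of the staircase of a ranking. This remains true for rankings that split no block. Since $m$ is integrable, such a change alters (2) by $o(1)(1+\|f\|_\infty)$, uniformly. ∎

On a finite distribution, invert only the positives of a lowest point with the negatives of a highest point. This gives

$$J(f)\ge\min_x\mu_+(x)\cdot\min_x\mu_-(x)\cdot(\max f-\min f),\tag{4}$$

and the same holds for $J_n$ with the empirical masses. So minimizers exist and, once normalized by $\min f=0$, stay bounded. By Proposition 1, almost surely every limit point of minimizers of $J_n$ minimizes $J$.

### B. Proofs of the Key Observations

**Proof of Observation 1.** For fixed $(\beta,\sigma)$, the function $h\mapsto\Delta(\beta)+A[h]-B[h]$ is affine on $\mathbb R^{\mathcal X}$. By the rearrangement inequality it is at most $H_h(\beta)$, with equality if $\sigma$ sorts $h$. Thus $J$ is the maximum of a compact family of affine functions, and is convex.

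We use Ekeland's perturbation argument [15]. Let $g$ minimize $J(h)+\eta\|h-f\|_\infty$, taking $g=f$ if $\eta=0$. Then $\eta\|g-f\|_\infty\le\delta(f)\le\eta^2$, and $J$ has a subgradient $e$ at $g$ with $\|e\|_1\le\eta$.

Every ordering that sorts a scorer near $g$ also sorts $g$. So near $g$, only these orderings are needed in the maximum. The subdifferential of a maximum over a compact family of affine functions is the convex hull of the active gradients [16]. Hence $\langle e,\varphi\rangle=\mathbb E(A[\varphi]-B[\varphi])$ for a random pair as in the statement. The entries of $e$ sum to zero, so $|\langle e,\varphi\rangle|\le\eta/2$ for every test. ∎

**Proof of Observation 2.** On the rows and columns of the window, $a$ and $b$ are within $\eta$ of $t$. Write $I=(u_1,u_2)$ and $\ell=u_2-u_1$.

(a) On the rectangle $(u_1,1)\times(0,v_2)$ we have $w\ge m-2\eta>0$. Adding this rectangle to the inverted region gives another staircase. So a maximizer already contains it.

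(b) Let $\bar m(v)$ be the mean of $m(\cdot,v)$ over $I$, and put $K(y)=\int_0^y(\bar m+b)$. Then $K(y)+cy^2/2$ is concave. Chebyshev's inequality in each column, followed by Jensen's inequality, gives

$$\int_I\int_0^{\beta(u)}(m+b)\le\int_IK(\beta(u))\,du\le\ell K(\bar\beta)-\frac c2\int_I(\beta-\bar\beta)^2 .$$

Replacing $\beta$ by $\bar\beta$ on $I$ gives a staircase, and changes $\int a\beta$ by at most $\eta\omega^+$. Optimality and the Cauchy–Schwarz inequality therefore give $\frac c2(\omega^+)^2\le\eta\omega^+$.

(c) Replace $\beta$ on $I$ by the constant $\beta(U)$, with $U$ uniform on $I$. Fix a column $v$. The rows of $I$ with $\beta>v$ form a final fraction $s=s(v)$ of $I$. After the change, all of $I$ is inverted in this column with probability $s$, and otherwise none of it is. The expected gain in this column is

$$\ell s(1-s)(\bar w_{\rm initial}-\bar w_{\rm final})\ge\ell s(1-s)(c\ell/2-2\eta).$$

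Here the means of $w$ are over the two parts of $I$, whose midpoints are $\ell/2$ apart. If $\ell>4\eta/c$, optimality forces $s(v)\in\{0,1\}$ for almost every $v$, so $\omega^+=0$. Otherwise $\omega^+\le\ell/2\le2\eta/c$.

For $\omega^-$, replace $\alpha$ on $(v_1,v_2)$ by its value at a uniform point. In each row the inverted columns form an initial segment, and $m$ increases at rate at least $c$. The same computation applies.

(d) Suppose that $u<u'$ are continuity points of $\beta$ in $I$ with $\beta(u)<k\sqrt u$ and $\beta(u')>k\sqrt{u'}$. There is $z\in(u,u')$ with $\beta(z-)\le k\sqrt z\le\beta(z+)$. On $I$ we have $a=t$. Thus $w$ is strictly decreasing in $v$, and

$$w(s,k\sqrt s)=\frac{\lambda}{(\lambda\sqrt s+k)^2}+b(k\sqrt s)-t$$

is strictly decreasing in $s$. If $w(z,k\sqrt z)\ge0$, replace $\beta(s)$ by $\max(\beta(s),k\sqrt s)$ on $(u_1,z)$. Otherwise replace it by $\min(\beta(s),k\sqrt s)$ on $(z,u_2)$. Either change gives a staircase. The first adds a set of positive area on which $w>0$. The second removes one on which $w<0$. Both contradict optimality. ∎

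**Proof of Observation 3.** Create one point for each maximal linear piece of $V$. Its masses are the horizontal and vertical extents of the piece. The likelihood ratios strictly decrease, so $V^*=V$. Let $S$ consist of the pieces before $u_1$.

The function $A(v)-B(u)$ is concave. It is non-negative at all vertices of the graph of $V$, and hence on the whole graph. It is strictly increasing in $v$, since $\alpha\ge1-u_1$. The masses of a set that is not an initial segment of the pieces lie strictly above the graph. Therefore $G_\beta\ge0$ on all sets, with equality only for $\emptyset$, $S$ and $\mathcal X$.

By (3), $J(f)\ge H_f(\beta)\ge\Delta(\beta)$ for every $f$, and $\gamma\mathbf 1_S$ attains equality. So every level set of a minimizer is $\emptyset$, $S$ or $\mathcal X$. Thus $V_f$ is either $\bar V$ or the diagonal, which lies above $\bar V$. ∎

### C. Proofs of the Guarantees

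The formula $A(v)=\int\min(\beta,v)$ implies, for all $u$ and $v$,

$$A(v)\le B(u)+(1-u)v.\tag{5}$$

**Proof of Theorems 3(a) and 6(a).** Let $\varphi$ be any threshold test for $f$, with threshold $t$, recall $r$ and false positive rate $\hat v$. Let $\varphi^*$ be any test with recall $r$, and let $v^*$ be its false positive rate. We prove the bounds with $\hat v$ and $v^*$ in place of $V_f(r)$ and $V^*(r)$.

*Reduction to a finite set.* Partition $\mathcal X$ by the values of $f$, $\varphi$ and $\varphi^*$, rounded down to multiples of $\tau$. Replace $f$ and $t$ by their rounded values. On each cell, replace each test by its $\mu_+$-mean, or by one of its values if the cell is $\mu_+$-null.

Recalls do not change, and $\varphi$ remains a threshold test. The false positive rates and $J(f)$ change by at most $\tau$, and the infimum of $J$ cannot decrease. Letting $\tau\to0$, we may assume that $\mathcal X$ is a finite set.

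*A common inequality.* Put $\eta=\sqrt{\delta(f)}$. Both bounds are trivial unless $2\eta<c$, so assume this. Take $g$ and $(\beta,\sigma)$ from Observation 1, and consider the window of $g$ at $t$. The test $\varphi$ is 1 above the window and 0 below it. Hence $u_1\le r\le u_2$ and $v_1\le\hat v\le v_2$. By Observation 2(b) or 2(c),

$$B[\varphi]-B(r)=\int_{u_1}^{u_2}(\varphi^+-\mathbf 1_{u<r})(\beta-\bar\beta)\le\omega^+\le2\eta/c .$$

Monotonicity of $\beta$ and $\alpha$ gives $B(r)\le B[\varphi^*]$ and $A[\varphi^*]\le A(v^*)$. Applying Observation 1 to both tests, we obtain

$$\mathbb E\,A[\varphi]\le\mathbb E\,A(v^*)+3\eta/c.\tag{6}$$

Moreover, by Observation 2(a), $A$ has slope at least $1-u_1\ge1-r$ on $(0,v_2)$.

*Cohesive kernels.* The argument just used for $B$ also gives $A[\varphi]\ge A(\hat v)-\omega^-\ge A(\hat v)-2\eta/c$. If $\hat v\ge v^*$, then (6) yields

$$(1-r)(\hat v-v^*)\le\mathbb E\big(A(\hat v)-A(v^*)\big)\le5\eta/c .$$

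This proves Theorem 6(a).

*Decaying kernels.* We have $A[\varphi]\ge A(v_1)+(1-u_1)(\hat v-v_1)$. Put $d=\mathbb E(A(v^*)-A(v_1))$. Then (6) gives

$$(1-u_1)(\hat v-v_1)\le d+3\eta/c.\tag{7}$$

If $v^*\le v_1$, then $d\le(1-u_1)(v^*-v_1)$, and the bound follows.

Otherwise we have two estimates of $d$. Since $\alpha\le1$, we have $d\le v^*-v_1$. By (5), and by Observation 1 for the indicator of $\{g>t+\eta\}$, we also have $d\le(1-u_1)v^*+\eta/2$. Averaging these with weights $1-u_1$ and $u_1$ gives

$$d\le(1-u_1)(v^*-v_1+u_1v^*)+\eta/2 .$$

Substituting in (7) gives $\hat v\le(1+u_1)v^*+4\eta/(c(1-u_1))$. Since $u_1\le r$, the bound of Theorem 3(a) follows.

For the AP bound, let $p^*(r)=\lambda r/(\lambda r+V^*(r))$. This function is non-increasing, because $V^*$ is convex and $V^*(0)=0$. By Fatou's lemma and Chebyshev's inequality,

$$\liminf\mathrm{AP}(f_k)\ge\int_0^1\frac{p^*(r)}{1+r}\,dr\ge(\ln2)\,\mathrm{AP}^*.\qquad∎$$

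**Proof of Theorem 4(a).** The kernel is strictly decreasing in $v$. So $H_f$ is strictly concave, and its maximizer $\beta$ is unique. Consider a maximal set of tied points, with rows $(u_1,u_2)$ and columns $(v_1,v_2)$. Apply Observation 1 with $\eta=0$ to the level sets of $f$ and to an optimal test. This gives

$$A(v_1)=B(u_1),\qquad A(v_2)=B(u_2),\qquad B(r)\le A(V^*(r))\ \text{ for all }r.\tag{8}$$

By Observation 2(a), $A$ has slope at least $1-u_1>0$ on $(0,v_2)$. So (8) gives $v_1\le V^*(u_1)$, and hence $v_1=V^*(u_1)$. Thus $V_f$ is a linear interpolant of $V^*$, and is convex.

Let $u_1<r\le u_2$. Let $\kappa\ge1$ be the mean of $\beta$ on $(u_1,u_2)$ divided by its mean on $(u_1,r)$. By the slope bound, (8) and (5),

$$(1-u_1)(V_f(r)-v_1)\le\frac{r-u_1}{u_2-u_1}\big(A(v_2)-A(v_1)\big)=\kappa\big(B(r)-B(u_1)\big)\le\kappa(1-u_1)V^*(r).$$

Hence $V_f(r)\le(1+\kappa)V^*(r)$.

We bound $\kappa$ in two ways. The increasing affine map from $(u_1,r)$ onto $(u_1,u_2)$ multiplies each point by a factor in $[1,u_2/r]$. So Observation 2(d) gives $\kappa^2\le u_2/r$. Next, $\beta\ge v_2$ on $(u_1,u_2)$, while $B(u_2)=A(v_2)\le v_2$. So $\kappa\le1/(u_2-u_1)$, which gives $u_2\le r+1/\kappa$. Together these imply $(\kappa-1)^3\le\kappa^3-\kappa\le1/r$. This proves the first claim.

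Let $p$ and $p^*$ be the precision curves of $V_f$ and $V^*$. Both are non-increasing. If $r<2u_1$, then

$$p^*(r)\le p^*(u_1)=p(u_1)\le p(r/2).$$

Such recalls contribute at most $2\,\mathrm{AP}(f)$ to $\mathrm{AP}^*$ in total.

If $r\ge2u_1$, then $V_f(r)\ge v_2r/(2u_2)$, so $p(r)\le2p(u_2)$. Hence $p^*(r)\le2(1+\sqrt{u_2/r})\,p(u_2)$. The integral of this bound over $2u_1\le r\le u_2$ is at most $6(u_2-u_1)p(u_2)\le6\int_{u_1}^{u_2}p$. Summing over the sets of tied points gives $\mathrm{AP}^*\le8\,\mathrm{AP}(f)$. ∎

### D. Constructions of the Bad Distributions

**Proof of Theorem 2.** First assume $m>0$. Take two points $x_1,x_2$ with masses $(\frac12,\varepsilon)$ and $(\frac12,1-\varepsilon)$, where $\varepsilon$ is small. Let $f$ minimize $J$, and apply Observation 1 with $\eta=0$ and $\varphi=\mathbf 1_{x_1}$.

If $f(x_1)\le f(x_2)$, then Observation 2(a) gives $B[\varphi]=\frac12>\varepsilon\ge A[\varphi]$, contradicting balance. So $f(x_1)>f(x_2)$. By Observation 2(a), every maximizer has $\beta\ge\varepsilon$ everywhere and $\beta=1$ on $(\frac12,1)$. Balance then reads $\mathbb E\,B(\frac12)=\varepsilon$.

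Since $m$ is QS-suitable, $H_f$ is concave, and the mean of the random maximizer is itself a maximizer. We call this mean $\beta$. It satisfies

$$\beta\ge\varepsilon,\qquad\beta=1\text{ on }(\tfrac12,1),\qquad B(\tfrac12)=\varepsilon=A(\varepsilon).\tag{9}$$

If $m$ has zeros, apply this argument to $m+\tau$ and let $\tau\to0$. By (4) and compactness, the score gaps and the staircases converge along a subsequence. The limit is a maximizer for some $\gamma\mathbf 1_{x_1}$ with $\gamma\ge0$, and it satisfies (9).

Now use Observation 3 with $(u_1,v_1)=(\frac12,\varepsilon)$ and one further breakpoint.

- Suppose $\beta(0+)\le3\varepsilon/2$. Take $y\in(3\varepsilon/2,2\varepsilon)$ and the breakpoint $(r,yr)$. For small $r$ we have $A(yr)=yr>B(r)$, and $V$ is convex. The ratio $\bar V(r)/V(r)$ equals $2\varepsilon/y$.
- Suppose $\beta(0+)>3\varepsilon/2$. Take $\theta<1$ close to 1, $r=(1+\theta\varepsilon)/2$, and the breakpoint $(r,3\varepsilon/2)$. Then $A(3\varepsilon/2)=3\varepsilon/2>\varepsilon+\theta\varepsilon/2=B(r)$. The slopes of $V$ are $2\varepsilon$, $1/\theta$ and about 2, so $V$ is convex. The ratio equals $\frac23(1+\theta(1-\varepsilon))$.

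In both cases the ratio can be made arbitrarily close to $4/3$. ∎

**Proof of Theorem 3(b).** Take $\varepsilon$ small and $\theta<1$ close to 1. Define $u_1$ by $r=u_1+\theta\varepsilon(1-u_1)$, and put $v_1=\varepsilon u_1$. Let $\bar m(v)$ be the mean of $m(\cdot,v)$ over $(0,u_1)$, and put $\gamma=\bar m(\varepsilon)$.

By Observation 2(a) and 2(b), a maximizer for $\gamma\mathbf 1_S$ equals 1 on $(u_1,1)$ and a constant $y\ge v_1$ on $(0,u_1)$. Its value depends on $y$ through $u_1\int_{v_1}^y(\bar m-\gamma)$. Since $\bar m$ is strictly decreasing, $y=\varepsilon$. Thus $A(v_1)=v_1=B(u_1)$.

Add the breakpoint $(r,\varepsilon)$. We have $A(\varepsilon)=\varepsilon>\varepsilon u_1+\theta\varepsilon(1-u_1)=B(r)$. The slopes of $V$ are $\varepsilon<1/\theta<(1-\varepsilon)/(1-r)$. So Observation 3 applies, and

$$\bar V(r)/V(r)=u_1+\theta(1-\varepsilon u_1).$$

This tends to $1+r$ as $\varepsilon\to0$ and $\theta\to1$. ∎

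**Proof of Theorem 4(b) and 4(c).** Fix $r\in(0,1)$ and $0<\varepsilon<\sqrt r$. Put $k=\varepsilon/\sqrt r$, and let $\lambda\le k/2$ be small. The function

$$y(u)=\max(\varepsilon,\ k\sqrt u-\lambda u)$$

is non-decreasing and less than 1 on $[0,1]$. Put $v_1=\varepsilon$, and define $u_1$ by $\int_0^{u_1}y=\varepsilon$. For $u\ge r$, as $\lambda\to0$,

$$\frac1\varepsilon\int_0^uy\ \to\ B_0(u)=\frac r3+\frac{2u^{3/2}}{3\sqrt r},\qquad\text{so}\qquad u_1\to\bar u=\Big(\frac{r(3-r)^2}4\Big)^{1/3}\in(r,1).$$

Take $\gamma=\lambda/k^2$. Then $m_{\rm AP}(u,v)\ge\gamma$ exactly when $v\le k\sqrt u-\lambda u$. Let $\beta$ equal $y$ on $(0,u_1)$ and 1 afterwards. For the scorer $\gamma\mathbf 1_S$, this staircase maximizes (2) in every row, so it is a maximizer. Also $A(v_1)=\varepsilon=B(u_1)$.

Choose $\theta\in(0,1)$ and a finite grid on $[0,u_1]$ containing $0$, $r$ and $u_1$. Let $V$ interpolate $(1-\theta)B(u)+\theta\varepsilon u/u_1$ on this grid, and continue it linearly to $(1,1)$. Its slopes are below 1 before $u_1$ and above 1 afterwards, so $V$ is convex.

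On $[0,u_1]$, the function $B$ is convex and not linear, so it lies strictly below its chord in the interior. Hence $A(V(u))=V(u)>B(u)$ at the interior grid points, and Observation 3 applies.

We have $B(r)=\varepsilon r$ and $\bar V(r)=\varepsilon r/u_1$. As $\lambda,\theta\to0$,

$$\bar V(r)/V(r)\to1/\bar u\ge(4/9)^{1/3}r^{-1/3}>\tfrac34r^{-1/3}.$$

This proves (b).

For (c), every minimizer satisfies

$$\frac\varepsilon\lambda\mathrm{AP}(f)\le\varepsilon\int_0^1\frac{u\,du}{\bar V(u)}\le u_1^2+\varepsilon\ln(1+1/\varepsilon).$$

As $\lambda$, $\theta$ and the mesh of the grid tend to zero,

$$\liminf\frac\varepsilon\lambda\mathrm{AP}^*\ge\int_r^{\bar u}\frac{u\,du}{B_0(u)}=\bar u^2\int_{r/\bar u}^1\frac{s\,ds}{r/3+(1-r/3)s^{3/2}} .$$

By Fatou's lemma, the last integral has lower limit at least $\int_0^1s^{-1/2}ds=2$ as $r\to0$. Choose $r$ small, then $\varepsilon$, and then the remaining parameters. ∎

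**Proof of Proposition 5.** Let $\beta$ and $S$ be as in Observation 3, and work on the event that the empirical masses converge. Suppose that for infinitely many $n$, some minimizer $f_n$ has a level set other than $\emptyset$, $S$ and $\mathcal X$. Pass to a subsequence on which this is a fixed set $T$, and on which the normalized $f_n$ converge to a minimizer $f$ of $J$.

The proof of Observation 3 shows that $\beta$ is a maximizer for $f$. It is the only one, since both kernels are strictly decreasing in $v$. By compactness and the uniform convergence in Section A, all empirical maximizers for $f_n$ converge to $\beta$.

The proof of Observation 1 applies unchanged to $J_n$. With $\eta=0$ and $\varphi=\mathbf 1_T$, it shows that $A(\hat\mu_-(T))-B(\hat\mu_+(T))$ has mean zero over some mixture of these empirical maximizers. In the limit, $G_\beta(T)=0$. But the proof of Observation 3 gave $G_\beta(T)>0$, a contradiction. ∎

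**Proof of Theorem 6(b).** Suppose that $\partial_vm<0$ or $\partial_um>0$ at some point $(u_0,v_0)$. The same inequality then holds on $Q=(u_0,u_0+h)\times(v_0-h,v_0)$ for small $h$. Let $\gamma$ be the mean of $m$ on $Q$, so that $\gamma/2<\inf m$. Consider the following five points, where $K$ is large and $p,q=O(h)$ are chosen below.

| Point | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $f$ | $K$ | $\gamma/2$ | $0$ | $-\gamma/2$ | $-K$ |
| $\mu_+$ | $u_0$ | $h$ | $1-u_0-h-p$ | $p$ | $0$ |
| $\mu_-$ | $0$ | $q$ | $v_0-h-q$ | $h$ | $1-v_0$ |

The integrand $w$ is negative outside $(u_0,1)\times(0,v_0)$. Inside this rectangle it is positive off $Q$, and it equals $m-\gamma$ on $Q$. Including all of $Q$ or none of it contributes zero, while a suitable half contributes a positive amount. So a maximizer $\beta$ omits a part of $Q$ with area $s\in(0,h^2)$. It can be chosen independently of $p$ and $q$.

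Put $q=(hv_0-s)/(1-u_0)$ and $p=(h(1-u_0)-s)/v_0$. Then $A[\mathbf 1_x]=B[\mathbf 1_x]$ for points 2 and 4. Both sides vanish for points 1 and 5. Since $A(1)=B(1)$, equality also holds for point 3.

Either $\beta$ is non-constant on the rows of point 2, or $\alpha$ is non-constant on the columns of point 4. Split that point in two. Cut its rows so as to halve the integral of $\beta$, and its columns so as to halve the integral of $\alpha$.

The active affine function $\Delta(\beta)+A[\cdot]-B[\cdot]$ has zero gradient, so $f$ minimizes $J$. The first new point receives at least half of the positive mass and at most half of the negative mass, and one of these inequalities is strict. Thus $f$ ties two points with different likelihood ratios, and $V_f\ne V^*$. ∎

### E. Computational Complexity

**Proof of Theorem 7(a).** Both classes may be taken in sorted order. Let $k_j$ count the positives that follow negative $j$. Then $PN$ times the objective is $\sum_ix_in_i+\sum_jy_jk_j$, where $(n_i)$ is non-decreasing and $(k_j)$ is non-increasing.

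The vector $\tilde x$ is the projection of $x$ onto the cone of non-decreasing vectors. Hence $\sum_i(x_i-\tilde x_i)n_i\le0$. Equality holds if $n_i$ is constant on each level set of $\tilde x$, since $\tilde x$ equals the mean of $x$ there. The same statements hold for $y$ and $(k_j)$. Therefore

$$\sum_ix_in_i+\sum_jy_jk_j\le\sum_{(i,j)\text{ inverted}}(\tilde x_i+\tilde y_j)\le\sum_{i,j}\max(0,\tilde x_i+\tilde y_j).$$

The output of Algorithm 1 attains equality in both steps. Everything after the sorting takes linear time. ∎

**Proof of Theorem 7(b).** We use the face-counting method of Yao and Rivest [17]. The derivative $\partial_vm$ is positive on some square. So for large $P$ and $N$, some row $i$ of the $P\times N$ grid contains $k=\Omega(N)$ consecutive cells on which the means of $m$ satisfy $m_1<\dots<m_k$.

Give positive $i$ the score 0, the earlier positives $2K$, and the later positives $-2K$. Give the negatives before these cells the score $K$, and those after them $-K$. Let the remaining scores $z\in\mathbb R^k$ range over an open cube that contains all permutations of $(-m_1,\dots,-m_k)$.

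For large $K$, the only decision left is the set $T$ of these $k$ negatives that precede positive $i$. It must maximize $\sum_{j\in T}z_j+\sum_{l\le|T|}m_l$. The answer $T=\emptyset$ is correct exactly on the polyhedron

$$\Pi=\Big\{z:\ \sum_{j\in T}z_j\le-\sum_{l\le|T|}m_l\ \text{ for all }T\Big\},$$

and it is the only correct answer in the interior. Each permutation of $(-m_1,\dots,-m_k)$ lies in $\Pi$ and makes a maximal chain of constraints tight. So $\Pi$ has $k!$ distinct vertices inside the cube.

Consider a tree of depth $d$. Each of these vertices lies in the closure $C$ of the cell of some leaf that answers $\emptyset$. Inside the cube, $C$ is contained in $\Pi$, so the vertex is also a vertex of $C$. There are at most $3^d$ leaves. Each $C$ is defined by at most $d$ linear constraints, and so has at most $2^d$ vertices. Hence $6^d\ge k!$, and $d=\Omega(N\log N)$. ∎
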